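# Sharp Load Thresholds for Wake-Up Scheduling in Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-powered radios sleep most of the time, yet neighbors must be awake together often enough to meet delay bounds. We study this conflict in the slotted, interference-free model of De Pellegrini, Gomez, Miorandi and Chlamtac, where nodes can align their wake-up times. Node $i$ may be active in at most a fraction $1/L_i$ of the slots and must meet each neighbor at least once every $U_i$ slots. We call the largest ratio $L_i/U_j$ over equal or adjacent nodes the *load*.

We prove that every instance of load at most $\ln 2$ can be scheduled, and that deciding schedulability is NP-hard under every larger load bound. If each node may use only one active slot per period, the same jump occurs at $1/2$. With at most $k$ distinct delay bounds, the largest load that guarantees a schedule on every topology is exactly $k(2^{1/k}-1)$. Given a leader, schedules for load at most $\ln 2$ can be installed with a number of messages linear in the number of links.

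## I. Introduction

A wireless node saves energy by switching its radio off, and a link can be used only while both of its ends are on. If all nodes have the same requirements, they can share one wake-up period. The difficulty comes from heterogeneity. A node that wakes every 12 slots and a neighbor that wakes every 15 slots meet at best once in 60 slots. Coordination therefore forces some nodes to wake more often than their own delay bounds would require.

De Pellegrini, Gomez, Miorandi and Chlamtac [1] formalized this as the `Strong WAKE-UP` problem. They reduced integer factorization to it and proposed heuristics that draw the periods from a basis of small primes. The heuristics may violate the constraints, and their analysis does not tell a designer how much spare energy is enough.

We ask the following questions. *How much spare energy per node guarantees that all delay bounds can be met, whatever the topology? Does it help to wake several times per period at uneven intervals? How hard is the problem when the margin is slightly too small?*

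We measure the margin by the load $\rho$. A load $\rho\le 1$ is necessary for a schedule to exist. Our results are:

- Every instance with $\rho\le\ln2$ has a schedule, and no larger constant has this property. With at most $k$ distinct delay bounds, the exact constant is $k(2^{1/k}-1)$.
- With one active slot per period, the exact constant is $1/2$.
- Under any load bound above $\ln 2$ the general problem is NP-hard. Under any load bound above $1/2$ the one-slot problem is NP-complete.
- Given a leader, a distributed algorithm attains $\ln2$ with $O(M)$ messages on $M$ links. Given a common time origin, a local rule attains $\ln2-\varepsilon$ with $2^{O(1/\varepsilon)}$ active slots per period.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV determines the thresholds and the complexity above them. Sec. V presents the algorithms, Sec. VI compares the guarantees, and Sec. VII lists open questions. The longer proofs are in the Appendix.

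## II. Related Work

Quorum and block-design schedules guarantee a rendezvous under unknown clock offsets [2], [3], and limits for such asynchronous discovery are studied in [4]. Other work chooses wake-up slots to minimize multi-hop latency at a prescribed duty cycle, which is NP-hard [5], [6]. The closest work is [1], whose model we use. It guarantees both energy and delay constraints only for special arithmetic choices of the bounds.

Our constants are familiar elsewhere, and we borrow several ideas. De Bruijn and Erdős [7] showed that $1/\ln2$ is the optimal asymptotic constant for the largest gap of a growing set of points on a circle; see [8] for finite versions. We use their logarithmic sequence. Liu and Layland [9] proved the utilization bound $k(2^{1/k}-1)$ for rate-monotonic scheduling, and the weights in our Lemma 2 are the execution times of their extremal task set. Ekberg [10] showed that rate-monotonic schedulability is NP-hard under every utilization bound above $\ln 2$. Our hardness statements take the same form.

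Rounding periods to shifted powers of two is classical in real-time scheduling [11] and lot sizing [12], [13]. The construction in Theorem 3 alternates in time between such roundings. For periodic joint replenishment, both factoring-hardness [14] and strong NP-hardness [15] are known.

### Main contributions

The lower bound of [7] assumes that the point sets are nested. Wake-up schedules need not be nested: a node may meet different neighbors in different slots, and may spend extra energy at one time to save it at another. We prove that this freedom does not improve the worst case. We also describe the schedules that meet our bound with equality. This description lets us encode graph coloring at loads arbitrarily close to $\ln2$.

## III. System Model

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $N$, $M$ | numbers of nodes and links |
| $N_g(i)$ | neighbors of node $i$ |
| $n_i$, $A_i$ | period and set of phases of node $i$ |
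| $W_i$, $\delta_i$ | active slots and duty cycle of node $i$ |
| $L_i$, $U_i$ | energy bound and delay bound |
| $D_i$ | tightest delay bound on a link at $i$ |
| $[r,s]$ | least common multiple |

The network is a connected graph $G=(V,E)$ with $N\ge2$ nodes, and slots are indexed by $\mathbb Z$. Node $i$ has a rational energy bound $L_i\ge1$ and an integer delay bound $U_i\ge 1$.

A *schedule* gives each node a period $n_i\ge 1$ and a nonempty set of *phases* $A_i\subseteq\{0,\dots,n_i-1\}$. The node is active in $W_i=A_i+n_i\mathbb Z$, and its duty cycle is $\delta_i=|A_i|/n_i$. A *gap* of a periodic set is the interval between two consecutive elements.

**Definition 1** ([1]). A schedule is *tight* if
$$\delta_i\le 1/L_i\qquad\text{for all } i\in V,\tag{1}$$
and, for all $ij\in E$,
$$W_i\cap W_j\ \text{is nonempty and its gaps have length at most }\min\{U_i,U_j\}.\tag{2}$$
It is *strictly tight* if, in addition, $|A_i|=1$ for all $i$.

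Condition (2) says that any $\min\{U_i,U_j\}$ consecutive slots contain a rendezvous of $i$ and $j$.

**Problem 1** (`Strong WAKE-UP`, decision form). Given $G$ and the bounds $L_i,U_i$, decide whether a tight schedule exists. The *strict* version asks for a strictly tight schedule.

**Definition 2.** Let $D_i=\min\{U_j: j\in N_g(i)\cup\{i\}\}$. The *load* of the instance is
$$\rho=\max_{i\in V} L_i/D_i .$$
The *threshold* of a class of instances is the supremum of the numbers $r$ such that every instance in the class with $\rho\le r$ has a tight schedule.

Some link at $i$ has bound $D_i$, so (2) implies $\delta_i\ge1/D_i$. Hence a tight schedule requires $\rho\le1$.

### A. Key Assumptions

As in [1]:

- slot boundaries are synchronized, and nodes can agree on a time origin by exchanging messages;
- energy use is proportional to the duty cycle;
- an active node can meet any number of active neighbors in one slot.

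## IV. Characterization of the Load Threshold

We start from a classical result. For $K\ge1$, let
$$F_K=\{\log_2(2m-1)\bmod 1:\ 1\le m\le K\}\subset[0,1).$$

**Theorem 1** (de Bruijn and Erdős [7]). *We have $0\in F_1\subset F_2\subset\cdots$ and $|F_K|=K$. Every gap of $F_K+\mathbb Z$ is shorter than $1/(K\ln2)$.*

Indeed, $F_K$ consists of the numbers $\log_2 m \bmod 1$ with $K\le m<2K$, so its longest gap is $\log_2(1+1/K)$.

To pass from real times to slots, we round down. Rounding preserves inclusions and does not increase the number of points. It also preserves an integer bound $D$ on the gaps, because $y'\le y+D$ implies $\lfloor y'\rfloor\le\lfloor y\rfloor+D$.

For positive integers $P$ and $D$, define
$$A(P,D)=\{\lfloor Py\rfloor: y\in F_K\},\qquad K=\lceil P/(D\ln2)\rceil.$$
This set contains $0$ and can only grow when $D$ decreases. The gaps of $A(P,D)+P\mathbb Z$ have length at most $D$, and
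$$\frac{|A(P,D)|}{P}\le\frac1{D\ln2}+\frac1P.\tag{3}$$

**Lemma 1.** *If the sets $W_i$ are totally ordered by inclusion and the gaps of each $W_i$ have length at most $D_i$, then (2) holds.*

*Proof.* For $ij\in E$, the set $W_i\cap W_j$ is $W_i$ or $W_j$. Both $D_i$ and $D_j$ are at most $\min\{U_i,U_j\}$. ∎

**Theorem 2.** *Every instance with $\rho\le\ln2$ has a tight schedule.*

*Proof.* Since $\ln2$ is irrational, $L_i<D_i\ln2$ for every $i$. Put
$$P_i=\left\lceil\Big(\frac1{L_i}-\frac1{D_i\ln2}\Big)^{-1}\right\rceil\tag{4}$$
and take an integer $P\ge\max_iP_i$. Set $n_i=P$ and $A_i=A(P,D_i)$. Then (3) gives (1), and Lemma 1 gives (2). ∎

### A. Networks with $k$ delay bounds

Let $u=(u_1,\dots,u_k)$ be positive integers with $u_1<\dots<u_k<2u_1$. Put $u_{k+1}=2u_1$ and
$$w_j=u_{j+1}-u_j,\qquad \sigma(u)=\sum_{j=1}^k\frac{w_j}{u_j}.$$
The weights $w_j$ are positive and sum to $u_1$. Hence
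$$\sum_{j=1}^kw_j+\sum_{j<m}w_j=u_m\qquad(1\le m\le k).\tag{5}$$

We define a network $\Gamma(u)$. Its *core nodes* $1,\dots,k$ form a clique, and each has delay bound $u_k$. Core node $j$ also has a leaf neighbor with delay bound $u_j$ and energy bound $1$. Thus $D_j=u_j$. We call core node $k$ the *port*.

The next lemma is the key step. It applies to all schedules, nested or not.

**Lemma 2.** *Every schedule of $\Gamma(u)$ that satisfies (2) obeys*
$$\sum_{j=1}^kw_j\delta_j\ge1.\tag{6}$$
*If equality holds, every gap of the port has one of the lengths $u_1,\dots,u_k$. In that case, if $f_m$ is the average number per slot of its gaps of length $u_m$, then*
$$\delta_j=\sum_{m=1}^kf_m+\sum_{m>j}f_m\qquad(1\le j\le k).\tag{7}$$

*Proof.* Charge $w_j$ for every active slot of core node $j$. From each $x\in\mathbb Z$ we define a step to some $x'>x$ such that $(x,x']$ is charged at least $x'-x$. Consider the window $(x,x+u_k]$. Every core node is active in it at least once.

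*Case 1: every core node is active at least twice in the window.* Put $x'=x+u_k$. The charge is at least $2u_1>u_k$.

*Case 2: some core node is active exactly once in the window.* Let $x'$ be that slot. This node meets every other core node within the window, so all core nodes are active at $x'$. Let $m$ be the least index with $x'-x\le u_m$. Each node $j<m$ is also active in $(x,x+u_j]$, which ends before $x'$. By (5), the charge of $(x,x']$ is at least $u_m\ge x'-x$.

Let $T$ be a common period of the core nodes. Iterate the step until two visited slots are congruent modulo $T$. This gives consecutive steps $x_0<\dots<x_n$ with $T\mid x_n-x_0$. The charge of $(x_0,x_n]$ is exactly $(x_n-x_0)\sum_jw_j\delta_j$, and (6) follows.

If equality holds in (6), each of these steps is charged exactly its length. Each step then falls under Case 2 and has length $u_m$. It contains exactly two active slots of every node $j<m$ and exactly one of every node $j\ge m$. In particular, the active slots of the port in $(x_0,x_n]$ are $x_1,\dots,x_n$, and $x_0$ is active by periodicity. The steps are therefore the gaps of the port, and counting gives (7). ∎

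We will use frames made of consecutive *blocks*, with $z_m$ blocks of length $u_m$. For such a frame, write
$$P=\sum_mz_mu_m,\qquad a_j=\sum_mz_m+\sum_{m>j}z_m.\tag{8}$$
Multiplying (5) by $z_m$ and summing gives
$$\sum_jw_ja_j=P.\tag{9}$$

**Theorem 3.** *Let $u$ be as above.*

*i. If every $U_i$ has the form $u_j/2^s$ with $s\ge0$ an integer, and $\rho\le\sigma(u)$, then a tight schedule exists.*

*ii. For every rational $r>\sigma(u)$, some instance with delay bounds in $\{u_1,\dots,u_k\}$ and load $r$ has no tight schedule.*

*Proof.* i. Let $C$ be a common multiple of $u_1,\dots,u_k$, and put $u_0=u_k/2$. Take the frame with
$$z_m=C\Big(\frac1{u_{m-1}}-\frac1{u_m}\Big).$$
These are positive integers. The sums in (8) telescope to $a_j=C/u_j$, so (9) gives $P=C\sigma(u)$. Repeat the frame periodically.

Node $i$ bisects each block repeatedly until the parts have length at most $D_i$. It wakes at the left ends of the parts, rounded down. These sets grow as $D_i$ decreases, so Lemma 1 gives (2).

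Write $D_i=u_j/2^s$. A block of length $u_m$ is cut into $2^s$ parts if $m\le j$, and into $2^{s+1}$ parts otherwise. Hence
$$\delta_i\le\frac{2^sa_j}{P}=\frac1{\sigma(u)D_i}\le\frac1{L_i}.$$

ii. In $\Gamma(u)$, give core node $j$ the bound $L_j=ru_j$. A leaf contributes at most $1/u_1\le\sigma(u)$ to the load, so the load is $r$. A tight schedule would have $\sum_jw_j\delta_j\le\sigma(u)/r<1$, contrary to Lemma 2. ∎

**Corollary 1.** *The threshold of the instances with at most $k$ distinct delay bounds is $k(2^{1/k}-1)$. The threshold of all instances is $\ln2$.*

*Proof.* Multiply each delay bound by a power of two so that it falls in $(U_{\max}/2,U_{\max}]$, where $U_{\max}=\max_iU_i$. The resulting values form a vector $u$ with $k'\le k$ entries, to which Theorem 3.i applies. The ratios $u_{j+1}/u_j$ have product $2$, so the inequality of arithmetic and geometric means gives
$$\sigma(u)\ge k'(2^{1/k'}-1)\ge k(2^{1/k}-1).$$

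Conversely, take $u_j=\lfloor Q2^{(j-1)/k}\rfloor$. As $Q\to\infty$, $\sigma(u)$ tends to $k(2^{1/k}-1)$, so Theorem 3.ii shows that this value is the threshold. It tends to $\ln2$ as $k\to\infty$, and Theorem 2 completes the proof. ∎

### B. One phase per node

By the Chinese Remainder theorem, two single-phase nodes either never meet or meet exactly every $[n_i,n_j]$ slots. They do meet if both phases are $0$. A strictly tight schedule therefore exists if and only if there are integers $n_i$ with
$$n_i\ge L_i\quad(i\in V),\qquad [n_i,n_j]\le\min\{U_i,U_j\}\quad(ij\in E).\tag{10}$$

For integers $p>h\ge2$, let $\Pi(h,p)$ be the path on nodes $t=h,h+1,\dots,p$, with $L_t=t$ and $U_t=2t-1$.

**Lemma 3.** *The load of $\Pi(h,p)$ is $(h+1)/(2h-1)$. Its solutions of (10) are exactly the constant assignments $n_t=n$ with $p\le n\le2h-1$.*

*Proof.* We have $D_h=2h-1$ and $D_t=2t-3$ for $t>h$, so $L_t/D_t$ is largest at $t=h+1$. On each link,
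$$[n_t,n_{t+1}]\le2t-1<2\min\{n_t,n_{t+1}\},$$
which forces $n_t=n_{t+1}$. A constant $n$ satisfies (10) exactly when $p\le n\le2h-1$. ∎

**Theorem 4.** *Every instance with $\rho\le1/2$ has a strictly tight schedule. No larger constant has this property, even on paths.*

*Proof.* We use the usual power-of-two rounding. Let $n_i$ be the largest power of two not exceeding $D_i$, and use phase $0$. Then $n_i>D_i/2\ge L_i$, and Lemma 1 applies.

By Lemma 3, the path $\Pi(h,2h)$ has no solution, and its load tends to $1/2$ as $h\to\infty$. ∎

**Remark 1.** The choice of factor basis is left open in [1]. The basis $\{2\}$ already handles load $1/2$. By Theorem 4, no other basis improves this worst-case guarantee for single-phase schedules. Several phases per node raise it to $\ln2$.

### C. Complexity above the thresholds

Up to the thresholds, the answer to Problem 1 is always yes. Immediately above them, the problem is hard.

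**Theorem 5.** *For every fixed $r>\ln2$, `Strong WAKE-UP` is NP-hard on instances with $\rho\le r$. This holds even when all $L_i,U_i$ are integers bounded by a constant depending on $r$.*

**Theorem 6.** *For every fixed $r>1/2$, the strict version is NP-complete on instances with $\rho\le r$, under the same restriction on the numbers.*

The proofs are in App. A and App. B. For Theorem 5, the equality case of Lemma 2 prescribes how often a port uses each gap length but leaves the order of the gaps free. That order stores a color.

**Corollary 2.** *Unless NP = co-NP, neither version of `Strong WAKE-UP` reduces in polynomial time to integer factorization.*

*Proof.* Prime factorizations can be guessed and verified. Every language decidable in polynomial time with a factoring oracle thus lies in NP ∩ co-NP. Now apply Theorems 5 and 6. ∎

**Remark 2.** The argument in [1] is a reduction *from* factorization. By Corollary 2, it cannot be extended to the equivalence announced there unless NP = co-NP.

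## V. Algorithms Design

### A. `LOG WAKE-UP` Algorithm

The schedule of Theorem 2 needs only two pieces of global information: the frame length and a time origin. As in the breadth-first algorithm of [1], we assume that a leader has been elected.

**Algorithm 1: `LOG WAKE-UP`**

1. Each node $i$ sends $U_i$ to its neighbors, then computes $D_i$ and the number $P_i$ in (4).
2. The leader builds a spanning tree by flooding and collects $P=\max_iP_i$ along it.
3. The leader sends $P$ and a time origin down the tree.
4. Node $i$ adopts the period $P$ and the phases $A(P,D_i)$.

**Theorem 7.** *Given a leader and $\rho\le\ln2$, `LOG WAKE-UP`:*

*i. produces a tight schedule;*

*ii. uses $O(M)$ messages.*

*Proof.* Part i is the construction of Theorem 2. Each of steps 1–3 sends a bounded number of messages over each link. ∎

### B. `CELL WAKE-UP` Algorithm

The frame of Algorithm 1 depends on the whole network, and a node with small $D_i$ may need many phases. We now give a rule under which the schedule of a node depends only on $D_i$ and the time origin.

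Fix an integer $H\ge1$. For $b\ge0$ and $t\in\mathbb Z$, put
$$\lambda_b(t)=2^{bH+r_b(t)},\qquad r_b(t)=\big\lfloor t/2^{(b+2)H}\big\rfloor\bmod H.$$
A *cell of level $b$* is an interval $[x,x+\lambda_b(x))$ with $\lambda_b(x)\mid x$. The cells of level $-1$ are the single slots.

The function $\lambda_b$ is constant on aligned intervals of length $2^{(b+2)H}$, and its values divide that length. Hence the cells of each level partition time. A cell of level $b+1$ lies inside one such aligned interval. It is therefore a union of cells of level $b$ of equal length, which we call its *children*.

A *$D$-cell* is a cell longer than $D$ whose children have length at most $D$. Every slot lies in exactly one $D$-cell.

**Algorithm 2: `CELL WAKE-UP`**

1. Each node $i$ sends $U_i$ to its neighbors and computes $D=D_i$.
2. In each $D$-cell, with left end $x$, length $\Lambda$ and children of length $\lambda$, the node is active at
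$$x+\lambda\cdot A\big(\Lambda/\lambda,\lfloor D/\lambda\rfloor\big).$$

**Theorem 8.** *Given a common time origin, `CELL WAKE-UP`:*

*i. satisfies the delay constraints (2);*

*ii. produces a tight schedule if $\rho\le\ln2/(1+6/H)$;*

*iii. uses at most $(H+6)8^H/\ln2$ phases per node.*

The proof is in App. C. The bound in iii is too large for practical use. It shows that any load below $\ln2$ can be served with a number of phases independent of the network and of its delay bounds.

### C. Example

Consider $\Gamma(12,15,18)$ with $(L_1,L_2,L_3)=(9,11,14)$. Its load is $7/9$.

No strictly tight schedule exists. The conditions $n_3\ge14$ and $[n_j,n_3]\le18$ force $n_1$ and $n_2$ to divide $n_3$. Since $11\le n_2\le15$, we get $n_2=n_3\in\{14,15\}$. Neither value has a divisor $n_1$ between $9$ and $12$.

On the other hand, $\sigma(u)=47/60>7/9$. With $C=180$, Theorem 3 gives a frame of $141$ slots. It has five blocks of length $12$, three of length $15$ and two of length $18$. The core nodes wake $15$, $12$ and $10$ times per frame. The schedule is tight, because $9\cdot15$, $11\cdot12$ and $14\cdot10$ are all at most $141$.

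### D. Particular cases

**Corollary 3.** *The threshold of unit disk graphs is $\ln2$. The threshold of trees lies between $\ln2$ and $\ln(3/2)+1/3<0.739$.*

*Proof.* Both lower bounds follow from Theorem 2.

For unit disk graphs, place core node $j$ at $(j/k,0)$ and its leaf at $(j/k,1)$. Joining points at distance at most $1$ gives $\Gamma(u)$ together with links among the leaves. These links change neither the load nor the validity of (6).

For trees, delete the core links that do not contain the port, and assume $2u_k\le3u_1$. Then (6) still holds. If the port is active exactly once in the window, Case 2 of Lemma 2 applies unchanged. Otherwise the window is charged at least $u_1+w_k=3u_1-u_k\ge u_k$, and we step to its end. For $u=(2h,2h+1,\dots,3h)$,
$$\sigma(u)=\sum_{t=2h}^{3h-1}\frac1t+\frac13\ \longrightarrow\ \ln\frac32+\frac13 .$$
In both cases, the proof of Theorem 3.ii gives the upper bound. ∎

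## VI. Performance Evaluation

Table II collects the worst-case guarantees proved above. No simulation is involved.

**Table II. Largest load that guarantees a schedule**

| Instances | Phases per node | Load |
|---|---|---|
| all, or paths only | one | $1/2$ |
| all | at most $q$, for large $q$ | between $\ln2-O(1/\log q)$ and $\ln 2$ |
| all, or unit disk graphs only | unrestricted | $\ln2\approx0.693$ |
| trees | unrestricted | between $0.693$ and $0.739$ |
| at most three delay bounds | unrestricted | $3(2^{1/3}-1)\approx0.780$ |
| at most two delay bounds | unrestricted | $2(\sqrt2-1)\approx0.828$ |

In terms of energy, single-phase schedules need a margin of 100% over the rates $1/D_i$ in the worst case. General schedules need $1/\ln2-1\approx44.3\%$.

The guarantee holds node by node. Any schedule satisfying (2) has $\delta_i\ge1/D_i$. By (3), the sets $A(P,D_i)$ with $P$ large bring all nodes simultaneously within a factor $1/\ln2+\varepsilon$ of this bound.

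## VII. Conclusions

We determined the worst-case energy cost of coordinating wake-ups in the model of [1]. The threshold is $\ln2$ for general schedules and $1/2$ for single-phase schedules. In each case, guaranteed existence ends exactly where NP-hardness begins.

Two questions remain open. For trees, which are the usual topology for data collection, Corollary 3 only confines the threshold to an interval. We also do not know whether reaching load $\ln2-\varepsilon$ requires a number of phases exponential in $1/\varepsilon$.

## Appendix: Proofs

Both reductions start from 3-colorability, which is NP-complete [16]. We may assume that the input graph $G_0$ is connected, since joining components by bridges does not affect 3-colorability. The colors are $0,1,2$.

### A. Proof of Theorem 5

Fix $k>32$ with $\ln2/(1-32/k)\le r$, and let $u=(k,k+1,\dots,2k-1)$. In this proof we index core nodes and the quantities in (7) and (8) by the length $\ell\in\{k,\dots,2k-1\}$.

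**Gadgets.** A *label* is an element $s\in\{0,1,2,3\}$. It is carried by gaps of the two lengths $k+s$ and $k+7-s$. Gaps of length at least $k+8$ are unlabeled.

A *type* is a multiset $\alpha$ of three labels. Its frame is defined as follows. For each label $s$, both $z_{k+s}$ and $z_{k+7-s}$ equal the multiplicity of $s$ in $\alpha$. For the other lengths,
$$z_\ell=\frac{C}{\ell(\ell+1)}\qquad(k+8\le\ell\le2k-1),$$
where $C$ is a common multiple of the denominators. The number $Z$ of blocks and the length
$$P=3(2k+7)+C\sum_{t=k+9}^{2k}\frac1t$$
of the frame do not depend on the type. The sum is less than $\ln2$, so we can fix $C$ large enough that $P\le C\ln2$.

A *gadget of type $\alpha$* is a copy of $\Gamma(u)$ in which core node $\ell$ has energy bound $P/a_\ell$. It has two properties.

*(G1) In every tight schedule, all gaps of the port have lengths in $\{k,\dots,2k-1\}$, and those of length $\ell$ occur at rate $z_\ell/P$ per slot.*

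Indeed, (6), (1) and (9) give
$$1\le\sum_\ell w_\ell\delta_\ell\le\sum_\ell w_\ell a_\ell/P=1.$$
Hence $\delta_\ell=a_\ell/P$ for all $\ell$, and the equality case of Lemma 2 applies. The system (7) determines $f$ uniquely: differences of consecutive equations give all entries but the first, and the last equation gives their sum. Comparison with (8) yields $f_\ell=z_\ell/P$.

*(G2) For every ordering of the blocks of the frame, the gadget has a tight schedule in which the port is active exactly at the block boundaries.*

To see this, keep the leaves always active. Let core node $\ell$ wake at all block boundaries and at the rounded midpoint of every block longer than $\ell$. It wakes $a_\ell$ times per frame, its gaps have length at most $\ell$, and all core nodes meet at the boundaries.

**Connectors.** To *connect* gadgets of types $\alpha$ and $\beta$, let $d=|\alpha\setminus\beta|=|\beta\setminus\alpha|$, with differences taken as multisets. Add one node adjacent to the two ports, with delay bound $2k-1$ and energy bound $P/(Z+d)$.

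*(G3) Let $W,W'$ be the active sets of two connected ports in a tight schedule, and let $z,z'$ be their block counts. If $z_\ell\le z'_\ell$, then every gap of $W$ of length $\ell$ is also a gap of $W'$.*

By (G1), all gaps of a port have length at least $k$. If the connector missed an active slot of a port, that link would have a gap of length at least $2k$. So the connector is active throughout $W\cup W'$. Since $W'$ has density $Z/P$, the connector's energy bound shows that $W\setminus W'$ has density at most $d/P$.

Call a gap of $W$ *broken* if it is not a gap of $W'$. A gap of $W$ with both ends in $W'$ is not broken, because it is too short to contain two gaps of $W'$. Every broken gap thus has an end in $W\setminus W'$. Hence broken gaps occur at rate at most $2d/P$.

On the other hand, broken gaps of length $\ell$ occur at rate at least $\max\{z_\ell-z'_\ell,0\}/P$. These lower bounds sum to $2d/P$, so each is attained. If $z_\ell\le z'_\ell$, the rate is zero, and by periodicity no such gap is broken. This proves (G3).

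**The instance.** For each vertex $v$ of $G_0$, take a gadget $X_v$ of type $\{0,1,2\}$. For each edge $vw$, oriented arbitrarily, and each color $c$, take two new gadgets:

- $Y$, of type $\{0,1,2,3\}\setminus\{c\}$;
- $Y'$, of type $\{c,3,3\}$.

Connect $X_v$ to $Y$, $Y$ to $Y'$, and $Y'$ to $X_w$. For fixed $r$, the size of the network is linear in that of $G_0$.

**The load.** Connectors do not change $D_i$ at any gadget node. Count only the unlabeled blocks in (8), and use $1/(x+8)\ge1/x-8/k^2$ for $x\ge k$. This gives
$$\frac{a_\ell}{C}\ge\Big(\frac1{k+8}-\frac1{2k}\Big)+\Big(\frac1{\ell+8}-\frac1{2k}\Big)\ge\frac1\ell-\frac{16}{k^2}.$$
The ratio $L_i/D_i$ at core node $\ell$ is therefore
$$\frac{P}{\ell a_\ell}\le\frac{\ln2}{1-32/k}\le r.$$
A connector has a smaller ratio than a port, and a leaf has ratio at most $1/k$. Thus $\rho\le r$.

**A tight schedule gives a coloring.** Choose a non-integer time $t$ inside a labeled gap of some port. Unlabeled lengths have the same counts in all gadgets. If any port had an unlabeled gap at $t$, then (G3) and connectivity would give that gap to every port, a contradiction. So every gadget *shows* a label at $t$, and by (G1) this label belongs to its type.

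Color $v$ with the label shown by $X_v$. Suppose that both ends of an edge $vw$ get color $c$, and consider the gadgets $Y,Y'$ for this edge and color.

If $Y$ showed a color $c'\ne c$, then $X_v$ would show $c'$ by (G3). Hence $Y$ shows $3$, and by (G3) so does $Y'$. But $X_w$ shows $c$, so (G3) also forces $Y'$ to show $c$. This contradiction proves that the coloring is proper.

**A coloring gives a tight schedule.** Let $\chi$ be a proper coloring. Begin every frame with three intervals of length $2k+7$, called *sites* and numbered $e=0,1,2$. Follow them with the unlabeled blocks, in the same order in all gadgets. To *place* label $s$ at a site, fill it with a block of length $k+s$ and then a block of length $k+7-s$.

- In $X_v$, place $(\chi(v)+e)\bmod3$ at site $e$.
- In $Y$, copy $X_v$ but replace $c$ by $3$.
- In $Y'$, place $c$ where $X_w$ has $c$, and $3$ elsewhere.

Schedule the gadgets by (G2), and let each connector wake whenever one of its two ports does. All delay constraints hold. Per frame, a connector wakes $Z$ times, plus once for each site where its two gadgets differ.

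The gadgets $X_v,Y$ differ at one site, and $d=1$. The gadgets $Y',X_w$ differ at two sites, and $d=2$. For $Y,Y'$ we also have $d=2$. At the site where $X_v$ has $c$, the gadget $X_w$ does not, so both $Y$ and $Y'$ have $3$ there. They thus differ at only two sites. All energy constraints hold.

**Integer bounds.** Multiply all block lengths and delay bounds, and hence $P$, by a common multiple of the finitely many numbers $a_\ell$ and $Z+d$. The energy bounds $P/a_\ell$ and $P/(Z+d)$ become integers, and the load does not increase. Lemma 2 holds for the scaled vector $u$, and the rest of the argument is unchanged after scaling. All numbers depend only on $r$. ∎

### B. Proof of Theorem 6

Membership in NP follows from (10).

**Three triples of integers.** Consider pairs $\{(s,a),(t,b)\}$ with distinct $s,t\in\{1,2,3\}$ and colors $a,b$. Call such a pair *allowed* in the following cases:

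- $\{s,t\}$ is $\{1,2\}$ or $\{2,3\}$, and $a=b$;
- $\{s,t\}=\{1,3\}$ and $a\ne b$.

We construct arbitrarily large odd integers $p_1,p_2,p_3$ such that, for $s\ne t$,
$$\gcd(p_s+a,\,p_t+b)\ge5\iff\{(s,a),(t,b)\}\text{ is allowed}.\tag{11}$$

Assign a distinct prime $\pi_e\ge5$ to each allowed pair $e$. For $t=1,2,3$ in turn, use the Chinese Remainder theorem to choose a large $p_t$ such that:

- $p_t\equiv1\pmod{36}$;
- $p_t\equiv-b\pmod{\pi_e}$ whenever $(t,b)\in e$;
- $p_t\equiv1$ modulo every other prime $\pi\ge5$ that is assigned to a pair or divides some $p_s+a$ with $s<t$.

The prime $\pi_e$ divides $p_t+b$ exactly when $(t,b)\in e$. No unassigned prime $\pi\ge5$ divides both $p_s+a$ and $p_t+b$ for $s<t$. Finally, $p_t+b$ is $1$, $2$ or $3$ modulo $36$, so the primes $2$ and $3$ together contribute at most a factor $3$ to the gcd. This proves (11).

**The instance.** Let $\Pi_s=\Pi((p_s+3)/2,\,p_s)$. By Lemma 3, a solution on this path is a common period $p_s+a$, where the color $a$ is arbitrary. The first node of the path has delay bound $p_s+2$.

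To connect two paths, add a node adjacent to their first nodes, with energy bound $5$ and delay bound $\max_sp_s+2$. Its period $n$ satisfies $[n,p_s+a]\le p_s+2$ exactly when $n\mid p_s+a$. By (11), the connector can be scheduled exactly when the two colors form an allowed pair.

Take a copy of $\Pi_1$ for each vertex of $G_0$. For each edge $vw$, take new copies of $\Pi_2$ and $\Pi_3$. Connect the path of $v$ to $\Pi_2$, connect $\Pi_2$ to $\Pi_3$, and connect $\Pi_3$ to the path of $w$. These three constraints can be met exactly when $v$ and $w$ have different colors. So the network has a strictly tight schedule if and only if $G_0$ is 3-colorable.

Connectors do not change $D_i$ on the paths, and their own ratios are at most $5/\min_sp_s$. By Lemma 3, the load is at most $r$ once the $p_s$ are large enough. They can be fixed depending only on $r$. ∎

### C. Proof of Theorem 8

Let $S_D$ be the active set that Algorithm 2 assigns to the value $D$.

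i. The left end of every $D$-cell is active. Inside the cell, and up to the left end of the next one, the gaps have length at most $\lambda\lfloor D/\lambda\rfloor\le D$.

Let $D\le D'$ and $t\in S_{D'}$. Let $I$ be the $D'$-cell containing $t$, with children of length $\lambda$.

- If $\lambda\le D$, then $I$ is also a $D$-cell. Monotonicity of $A$ in its second argument gives $t\in S_D$.
- If $\lambda>D$, then $t$ is the left end of a child of $I$, which is a cell longer than $D$. Descending through first children shows that $t$ is the left end of a $D$-cell. Again $t\in S_D$.

Hence $S_{D'}\subseteq S_D$.

To check periodicity, choose $c\ge0$ with $2^{cH}\le D<2^{(c+1)H}$. Cells of level $c-1$ have length at most $D$, and cells of level $c+1$ are longer than $D$. So $S_D$ is determined by the cells of levels $c-1$, $c$ and $c+1$. It therefore has period
$$n=H2^{(c+3)H}\le H8^HD.\tag{12}$$
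Lemma 1 now gives (2).

ii. By (3), the fraction of active slots in a $D$-cell is at most
$$\frac1{\lambda\lfloor D/\lambda\rfloor\ln2}+\frac1\Lambda\ \le\ \frac1{D\ln2}\Big(\frac{D/\lambda}{\lfloor D/\lambda\rfloor}+\frac D\Lambda\Big).$$
The first term in parentheses equals $1$ if $\lambda=1$, and it is at most $1+2\lambda/D$ in general.

For each $s\ge1$, exactly a fraction $1/H$ of the slots lie in a cell of length $2^s$. So each of the conditions $\lambda=2^s$ and $\Lambda=2^s$ holds for at most that fraction of the slots. Averaging over time, the density $\delta$ of $S_D$ satisfies
$$\delta\,D\ln2\ \le\ 1+\frac1H\Big(\sum_{2\le2^s\le D}\frac{2^{s+1}}D+\sum_{2^s>D}\frac D{2^s}\Big)\ \le\ 1+\frac6H.\tag{13}$$
This gives (1) whenever $\rho\le\ln2/(1+6/H)$.

iii. By (12) and (13), the number of phases is $n\delta\le(H+6)8^H/\ln2$. ∎
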